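# Conditions for Exact Unbiasedness of Multivariate Signed Rank Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed rank test of Hössjer and Croux has an exact size under spherical symmetry. We ask whether its power can fall below that size when the errors are spherically symmetric and unimodal. In dimension $p\ge2$ it cannot, provided the effective number of scores is at least $C_p\log(1/(\alpha(1-\alpha)))$, where $\alpha$ is the size. The constant $C_p$, which we do not evaluate, depends only on $p$. The same statement is false in dimension one, although it holds there for Wilcoxon scores. We also add an asymptotically negligible gaussian vector to the statistic, and obtain a randomized test that is unbiased under such errors for every sample size, level and choice of non-negative scores. For $p\ge4$ the added variance is within a factor $p/(p-1)$ of the smallest that works for all scores and levels.

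**Key words and phrases.** Distribution free tests, monotone power, Rayleigh test, signed ranks, spherical symmetry, unbiased tests, unimodality.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^p$ with densities that are spherically symmetric around $\mu$. Given non-negative scores $a(1),\dots,a(n)$, Hössjer and Croux (1995) test $H_0:\mu=0$ by means of
$$T_n=\sum_{i=1}^n a(R_i)\frac{X_i}{\|X_i\|},\qquad \phi_1=1\{\|T_n\|>t\},\tag{1.1}$$
where $R_i$ is the rank of $\|X_i\|$ among the $n$ norms. Throughout, $\xi_1,\xi_2,\dots$ are independent and uniform on the unit sphere $S^{p-1}$. Whatever the densities, the size of $\phi_1$ is
$$\alpha=P\Big(\Big\|\sum_{i=1}^n a(i)\xi_i\Big\|>t\Big).\tag{1.2}$$

Is there an equally exact statement about the power? The first one to ask for is *unbiasedness*: the power should be at least $\alpha$ for every $\mu$. Equivalently, the confidence region obtained by inverting the test should cover no false value more often than the true one.

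A limiting power function cannot settle this, because near $H_0$ the excess of the power over $\alpha$ is smaller than any fixed approximation error. In Section 4 we exhibit tests that are asymptotically equivalent to the univariate sign test and are biased for every $n\ge3$.

Our answer involves the *effective number of scores*
$$N=\sum_{i=1}^n a(i)^2/a_*^2,\qquad a_*=\max_i a(i).\tag{1.3}$$
It equals $n$ for sign scores and exceeds $n/3$ for Wilcoxon scores. For $p\ge2$ we prove that $\phi_1$ is exactly unbiased once $N$ passes a bound that depends only on $p$ and, logarithmically, on $\alpha$. One bound serves for all scores, all shifts and all unimodal spherical errors. For the same errors, a slightly randomized version of $\phi_1$ is unbiased with no condition on $N$ or $\alpha$.

One-sided univariate rank tests are shown to be unbiased by stochastic ordering, an argument that fails for two-sided tests. Lehmann (1959) raised the two-sided problem. Sugiura (1965) found a biased two-sample Wilcoxon test, and Amrhein (1995) a biased Wilcoxon signed rank test. The closest positive results that we know are those of Jurečková and Kalina (2012), who stress the difficulty in multivariate models and construct special two-sample rank tests that are unbiased. For tests of the type (1.1), the known power results are asymptotic; see also Hallin and Paindaveine (2002). With sign scores, $\phi_1$ is the Rayleigh test applied to the directions of the observations. That test is most powerful invariant, hence unbiased, against von Mises–Fisher alternatives (cf. Mardia and Jupp, 2000). Cutting et al. (2017) study it asymptotically under monotone rotationally symmetric alternatives. We know of no earlier finite-sample unbiasedness result for (1.1), with $p\ge2$, over a nonparametric class of alternatives.

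Section 2 contains the results for $\phi_1$, and Section 3 those for the randomized test. Examples of bias follow in Section 4. The proofs are collected in the Appendix.

## 2 Unbiasedness of $\phi_1$

We use two conditions.

(i) $X_i=\mu+e_i$, where $e_1,\dots,e_n$ are independent and $e_i$ has a density $k_i(\|x\|)$ with $k_i$ non-increasing.

(ii) The scores are non-negative and not all zero.

No smoothness or moments are required. The errors need not be identically distributed, and the scores need not be ordered.

Call a distribution on $S^{p-1}$ *monotone about* the unit vector $\theta$ if its density with respect to the uniform distribution is a non-decreasing function of $u\cdot\theta$.

**Theorem 2.1** *For each $p\ge2$ there is a constant $C_p$ with the following property. Suppose (ii) holds, the size (1.2) lies in $(0,1)$, and*
$$N\ge C_p\log\frac1{\alpha(1-\alpha)}.\tag{2.1}$$
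*If $U_1,\dots,U_n$ are independent, with distributions monotone about a common $\theta$, then*
$$P\Big(\Big\|\sum_{i=1}^n a(i)U_i\Big\|>t\Big)\ge\alpha.\tag{2.2}$$

In particular, when $N=n$ satisfies (2.1), the Rayleigh test is unbiased against all monotone rotationally symmetric alternatives.

Now assume (i) and write $\mu=\|\mu\|\theta$. Given the norms $r_i=\|X_i\|$, the ranks are fixed and the directions $X_i/r_i$ are independent, with densities proportional to
$$k_i\big((r_i^2+\|\mu\|^2-2r_i\|\mu\|\,u\cdot\theta)^{1/2}\big).\tag{2.3}$$
These are monotone about $\theta$, so Theorem 2.1 applies conditionally.

**Corollary 2.2** *Let $p\ge2$ and $0<\alpha<1$, and suppose (i), (ii) and (2.1) hold. Then the power of $\phi_1$ is at least $\alpha$ for every $\mu$.*

Corollary 2.2 is false for $p=1$, by Proposition 4.1(a). For Wilcoxon scores, however, the method still applies. This gives a positive answer to the one-sample two-sided problem for unimodal errors and all large $n$.

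**Theorem 2.3** *There is an absolute constant $C_1$ with the following property. Let $p=1$, $a(i)=i$, $0<\alpha<1$ and $n\ge C_1\log(1/(\alpha(1-\alpha)))$. Under (i), the two-sided Wilcoxon signed rank test $\phi_1$ has power at least $\alpha$ for every $\mu$.*

We have not evaluated the constants, so these results do not certify any particular sample size. Those of the next section are explicit.

## 3 A test that is unbiased for every sample size

Let $Z$ be $N_p(0,I_p)$ and independent of the data, and put
$$\phi^*=1\{\|T_n+sZ\|>t\},\qquad 
s^2=\begin{cases}a_*^2/(p-1),&p\ge4,\\ a_*^2(100+4\log N),&p\le3.\end{cases}\tag{3.1}$$
This randomized test is orthogonally invariant and distribution free, with size $P(\|\sum a(i)\xi_i+sZ\|>t)$.

**Theorem 3.1** *Suppose (i) and (ii) hold, and let $n\ge1$, $p\ge1$ and $t>0$ be arbitrary.*

*(a) The power of $\phi^*$ is at least its size for every $\mu$.*

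*(b) If the errors are i.i.d. gaussian, or if the scores are all equal, the power of $\phi^*$ is a non-decreasing function of $\|\mu\|$.*

If $N\to\infty$, then $s^2/\sum a(i)^2\to0$. This holds for the square integrable score functions of Hössjer and Croux (1995). Under their regularity conditions, $\phi^*$ therefore has the same limiting power as $\phi_1$, and efficiency 1 with optimal scores. Thus exact size, exact unbiasedness under (i) and full asymptotic efficiency can be had together.

For $p\ge4$ the added vector multiplies the null covariance matrix by $1+p/((p-1)N)$, which is about the effect of one more term with the largest score. Table 1 gives some values. The constants for $p\le3$ are not optimized.

Table 1: Variance inflation caused by the randomization, $p=4$

| $n$ | 20 | 50 | 100 | 500 |
|---|---|---|---|---|
| sign | 1.067 | 1.027 | 1.013 | 1.003 |
| Wilcoxon | 1.186 | 1.078 | 1.039 | 1.008 |

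## 4 Examples of bias

Here a test is called *biased* if its power is below its size for some $\mu$ and some i.i.d. errors satisfying (i).

**Proposition 4.1**

*(a) Let $p=1$ and $n\ge3$, with scores $\frac14,\frac14,1,\dots,1$. Then $\phi_1$ is biased for $t=m-\frac14$, for every positive $m\in\{n-2,n-4,\dots\}$.*

*(b) Let $p\ge2$ and $n=3$, with Wilcoxon scores. Then $\phi_1$ is biased for all sufficiently small $t>0$.*

*(c) Let $p=2$ and $0<\alpha<\frac12$. With scores $b,b,1,1$ and $b>0$ sufficiently small, the test $\phi_1$ of size $\alpha$ is biased.*

*(d) Let $0<s^2<1/p$. With scores $b,b,1$, the test $1\{\|T_n+sZ\|>t\}$ is biased for suitable $b\in(0,1)$ and $t>0$.*

In (a) we have $N>n-2$, and the sizes become dense in $(0,1)$ as $n$ grows. So no condition like (2.1) suffices for general scores when $p=1$. Parts (b) and (c) show that (2.1) cannot be dropped when $p\ge2$. By (d), the factor $1/(p-1)$ in (3.1) cannot be replaced by one below $1/p$. We do not know whether, for $p\ge3$, the test $\phi_1$ is unbiased at the usual levels for all $n$.

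## A Appendix

A *cap variable* $U$ is uniform on $\{u\in S^{p-1}:u\cdot\theta\ge h\}$ for some $-1\le h<1$. Its *drift* $\gamma=E(U\cdot\theta)\ge0$ is non-decreasing in $h$. A monotone distribution is a mixture of the uniform distributions on the superlevel sets of its density. Since probabilities are linear in the distribution of each $U_i$, it suffices to prove (2.2) for cap variables.

For $p\ge2$, associate with $U$ a vector $Y$ that is uniform on the flat base $\{y:y\cdot\theta=h,\ \|y\|\le1\}$ of the cap. If $h=-1$, then $\gamma=0$ and we put $Y=0$. Fix a unit vector $v\perp\theta$. We say that a density $f$ *decreases along $v$ within radius $R$* if $f(y)\ge f(y')$ whenever
$$\|y\|,\|y'\|\le R,\qquad y-y'\in\mathbb Rv,\qquad |y\cdot v|\le|y'\cdot v|.$$
Summands are independent throughout. The first lemma turns a rotation of the sum into translations in the direction $v$, in which there is no drift.

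**Lemma A.1** *Let $p\ge2$ and $W=\sum_jb_jU_j+sZ$, with cap variables $U_j$ and $b_j,s\ge0$. Let $W_j$ be obtained by replacing $U_j$ with $Y_j$. Suppose each $W_j$ has a density $f_j$ that decreases along $v$ within radius $R\le\infty$. If $b,t\ge0$ and $b+t<R$, then $P(\|bu+W\|>t)$ is a non-decreasing function of $u\cdot\theta$ on $S^{p-1}$.*

**Proof.** Let $O_\psi$ be the rotation by the angle $\psi$ in the plane of $\theta$ and $v$ that turns $\theta$ towards $v$. For a cap variable $U$ and smooth $F$,
$$\frac d{d\psi}EF(O_\psi U)\Big|_{\psi=0}=\gamma\,E\,\partial_vF(Y).\tag{A.1}$$
This is trivial for $h=-1$. Otherwise, note that the rotation field $(y\cdot\theta)v-(y\cdot v)\theta$ has zero divergence on the sphere. At a rim point $h\theta+\sqrt{1-h^2}\,\omega$ of the cap, the outward conormal is $h\omega-\sqrt{1-h^2}\,\theta$, and its inner product with the field is $\omega\cdot v$. The left side of (A.1) is thus a constant times the integral of $F\,\omega\cdot v$ over the rim. By the divergence theorem on the base, that integral equals the integral of $\partial_vF$ over the base. The choice $F(y)=y\cdot v$ identifies the constant.

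Take $t<t'<R-b$. Let $\varphi$ be a smooth non-decreasing function of $\|y\|$ that is 0 for $\|y\|\le t$ and 1 for $\|y\|\ge t'$. Put $\Psi(x)=E\varphi(x+W)$. Since $\Psi(O_{-\psi}x)=E\varphi(x+O_\psi W)$ and $Z$ is rotation invariant, (A.1) gives
$$\frac d{d\psi}\Psi(O_{-\psi}x)\Big|_{\psi=0}=\sum_jb_j\gamma_j\,E\,\partial_v\varphi(x+W_j).\tag{A.2}$$
Let $\|x\|=b$ and $x\cdot v\ge0$, and write $y^*=y-2(y\cdot v)v$. Then
$$E\,\partial_v\varphi(x+W_j)=\int_{y\cdot v>0,\ \|y\|\le t'}\partial_v\varphi(y)\,[f_j(y-x)-f_j(y^*-x)]\,dy\ge0,$$
because both factors are non-negative. Hence $\Psi(b(\theta\cos\psi+v\sin\psi))$ is non-increasing on $0\le\psi\le\pi$. Also, $\Psi$ is invariant under orthogonal maps fixing $\theta$. Let $t'\downarrow t$. $\square$

To check the hypothesis of Lemma A.1 we use exponential tilting, in the spirit of Odlyzko and Richmond (1985). Let $f$ be a $C^2$ density, and suppose $f_\lambda(y)\propto e^{\lambda\cdot y}f(y)$ has mean $x$. Let $\chi$ be the characteristic function of $f_\lambda$ centred at $x$. If $\|\zeta\|^2\chi(\zeta)$ is integrable, then
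$$-\partial_v^2f_\lambda(x)=(2\pi)^{-p}\int(\zeta\cdot v)^2\,\mathrm{Re}\,\chi(\zeta)\,d\zeta.\tag{A.3}$$
If (A.3) is positive, then $f(x)>0$ and $\partial_v^2\log f(x)=\partial_v^2\log f_\lambda(x)<0$.

**Lemma A.2** *For $p\ge2$ there are $\delta>0$ and $N_0$, depending only on $p$, such that the following holds. Let $0\le a_i\le1$ and $N=\sum a_i^2\ge N_0$, and let $U_i$ be cap variables with $\sum a_i\gamma_i\le\delta N$. Form $V$ from $\sum a_iU_i$ by deleting one term and replacing one other $U_j$ with $Y_j$. Then $V$ has a density that decreases along $v$ within radius $\delta N$.*

**Proof.** The positive constants $c,c_1,c_2,C$ depend only on $p$. Let $I$ consist of the unaltered indices whose cap contains the hemisphere $\{u\cdot\theta\ge0\}$. The other unaltered caps have drift at least $\gamma_0>0$, the drift of the hemisphere. For $\delta\le\gamma_0/4$ and $N\ge8$,
$$\sum_{i\in I}a_i^2\ge N-2-\delta N/\gamma_0\ge N/2.\tag{A.4}$$

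Tilt $V$ by any $\lambda$ with $\|\lambda\|\le1$. The summands stay independent. For $i\in I$, let $\chi_i$ be the characteristic function of the tilted $U_i$.

Compute $\chi_i(\zeta)$ in polar coordinates about $\zeta$. Each meridian meets the cap in at most two arcs, on which the amplitude and its derivative are uniformly bounded. By van der Corput's lemma, the integral of $e^{i\|\zeta\|\cos\psi}$ over any subinterval of $[0,\pi]$ is $O(\|\zeta\|^{-1/2})$. Integration by parts gives $|\chi_i(\zeta)|\le C\|\zeta\|^{-1/2}$.

Next, the tilted $U_i$ has density at least $e^{-2}$ on the hemisphere. Its distribution is therefore a mixture that gives weight $e^{-2}/2$ to the uniform distribution on the hemisphere. The latter has absolutely continuous one-dimensional projections and obeys the decay bound just proved. It follows that the tilted $U_i$ has covariance at least $cI_p$, and that $|\chi_i(\zeta)|\le1-c\min(\|\zeta\|^2,1)$.

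The two bounds together give $|\chi_i(\zeta)|\le(1+\|\zeta\|^2)^{-2c_1}$. Since $1+a_i^2y\ge(1+y)^{a_i^2}$ for $y\ge0$, (A.4) shows that the centred characteristic function of the tilted $V$ satisfies
$$|\chi(\zeta)|\le(1+\|\zeta\|^2)^{-c_1N}.\tag{A.5}$$
In particular, $V$ has a $C^2$ density $f$ when $N$ is large.

Put $\Lambda(\lambda)=\log Ee^{\lambda\cdot V}$. For $\|\lambda\|\le1$ its Hessian $\Sigma_\lambda$ lies between $c_2NI_p$ and $NI_p$, and $\|\nabla\Lambda(0)\|\le\delta N+1$. Fix $\delta=\min(\gamma_0/4,c_2/8)$. If $\|x\|\le\delta N$, $\|\lambda\|=1$ and $N>4/c_2$, then
$$\Lambda(\lambda)-\lambda\cdot x\ge c_2N/2-2\delta N-1>0=\Lambda(0).$$
So this function of $\lambda$ has a minimum inside the unit ball, and there the tilted mean is $x$.

For that tilt, third order Taylor expansion of each factor gives
$$\big|\chi(w/\sqrt N)-\exp(-w^T\Sigma_\lambda w/(2N))\big|\le C\|w\|^3/\sqrt N.$$
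Fix $N_1$ with $2c_1N_1>p+2$. Since $(1+y/N)^N$ increases with $N$, (A.5) yields, for $N\ge N_1$ and $L>0$,
$$\int(w\cdot v)^2\,\mathrm{Re}\,\chi\Big(\frac w{\sqrt N}\Big)dw\ge\int_{\|w\|\le L}(w\cdot v)^2\Big(e^{-\|w\|^2/2}-\frac{C\|w\|^3}{\sqrt N}\Big)dw-\int_{\|w\|>L}\frac{\|w\|^2\,dw}{(1+\|w\|^2/N_1)^{c_1N_1}}.$$
The right side is positive if first $L$ and then $N_0$ are chosen large enough. By (A.3), $\log f$ is concave along each chord parallel to $v$ in the ball of radius $\delta N$. Finally $f(y)=f(y^*)$, since every summand of $V$ is invariant in distribution under this reflection. $\square$

**Proof of Theorem 2.1.** Rescale so that $a_*=1$, and let the $U_i$ be cap variables. Put $T=\sum a(i)U_i$ and $D=\sum a(i)\gamma_i$, and take $\delta$ from Lemma A.2. By (2.1),
$$N\ge C_p\log4,\qquad\min(\alpha,1-\alpha)\ge e^{-N/C_p}.$$
Hoeffding's inequality, applied to each coordinate, gives $\alpha\le2p\exp(-t^2/(2pN))$. For $C_p$ large enough we thus have $t\le\delta N/2$ and $N>\max(N_0,2/\delta)$.

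If $D>\delta N$, Hoeffding's inequality gives
$$P(\|T\|\le t)\le P(T\cdot\theta\le D-\delta N/2)\le e^{-\delta^2N/8}\le1-\alpha,$$
provided $C_p\ge8/\delta^2$.

If $D\le\delta N$, fix $m$ and put $W=\sum_{i\ne m}a(i)U_i$. As $a(m)+t<\delta N$, Lemmas A.1 and A.2 show that $P(\|a(m)u+W\|>t)$ is non-decreasing in $u\cdot\theta$. Its average over a cap is therefore at least its average over the sphere. So replacing $U_m$ with $\xi_m$ does not increase $P(\|T\|>t)$. It does not increase $D$ either, and we may repeat the step for $m=1,\dots,n$. The final probability is $\alpha$. $\square$

**Proof of Theorem 2.3.** By (2.3) it suffices to prove (2.2) for cap variables with $\theta=1$. Thus $U_i=1$ for $i$ in some set $J$, and $U_i=\xi_i$ otherwise. Put
$$D=\sum_{i\in J}i,\qquad S=\sum_{i\notin J}i\xi_i,$$
and let $\delta\le1/128$ be a small absolute constant. Since $\sum i^2\le n^3$, the two applications of Hoeffding's inequality above reduce the proof, for large $C_1$, to the case where $n$ is large, $t\le\delta n^2/2$ and $D\le\delta n^2$. Then $|J|\le\sqrt{2D}\le n/8$.

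The probability function $q$ of $S$ is even and lives on a lattice of span 2. We show that it is non-increasing in $|x|$ at the lattice points with $|x|\le2\delta n^2$. For small $\delta$ we have $\sum_{i\notin J}i\tanh(i/n)\ge2\delta n^2$. Hence each such $x$ is the mean of a tilt $q_\lambda$ with $|\lambda|\le1/n$. With $\chi$ its centred characteristic function,
$$2q_\lambda(x)-q_\lambda(x-2)-q_\lambda(x+2)=\frac4\pi\int_{-\pi/2}^{\pi/2}\sin^2\zeta\ \mathrm{Re}\,\chi(\zeta)\,d\zeta.\tag{A.6}$$
The tilted signs have variance at least $1/\cosh^21$, so $|\chi(\zeta)|\le\exp(-c\sum_{i\notin J}\sin^2i\zeta)$.

For $|\zeta|\le\pi/n$, the indices $i\le n/2$ contribute at least $c'n^3\zeta^2$ to the last sum. For $\pi/n\le|\zeta|\le\pi/2$, the sum is at least
$$\frac n2-\frac1{2|\sin\zeta|}-\frac n8\ge\frac n8,$$
so this range contributes only $O(e^{-cn/8})$ to (A.6). On the first range substitute $\zeta=wn^{-3/2}$. There
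$$|\chi|\le e^{-cc'w^2},\qquad \mathrm{Re}\,\chi\ge e^{-w^2/2}-C|w|^3/\sqrt n.$$
Splitting at $|w|=L$ as in Lemma A.2, we find that (A.6) exceeds a positive multiple of $n^{-9/2}$ for large $n$. By the arithmetic–geometric mean inequality, $q(x)^2>q(x-2)q(x+2)$. As $q$ is even, the asserted monotonicity follows.

Put $G(y)=P(|y+S|\le t)$ for integers $y$ with the parity of $D$. The lattice of $y+S$ meets $[-t,t]$ in a set $\{-\ell,-\ell+2,\dots,\ell\}$ that does not depend on $y$. The function $G$ is even, and for $0\le y\le D-2$,
$$G(y+2)-G(y)=q(\ell+y+2)-q(\ell-y)\le0.$$
Therefore $G(D)\le EG(\sum_{i\in J}i\xi_i)=1-\alpha$. $\square$

**Lemma A.3** *Let $d\ge3$, let $\omega_1,\dots,\omega_m$ be uniform on $S^{d-1}$, and let $Z$ be $N_d(0,I_d)$. If $s>0$ and $0\le b_i\le s\sqrt d$, then $\sum b_i\omega_i+sZ$ has a radially non-increasing density.*

**Proof.** The density is continuous in the $b_i$. We may therefore assume that $m$ is even and $b_1>\dots>b_m>0$. Since
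$$\sum_i(b_{2i-1}^2-b_{2i}^2)\le b_1^2\le ds^2,$$
we can split $sZ$ into independent gaussian vectors, with variance $(b_{2i-1}^2-b_{2i}^2)/d$ per coordinate for the $i$th pair, and a remainder. Convolution preserves radially non-increasing densities (Anderson, 1955). So it suffices to treat
$$b\omega_1+b'\omega_2+\sqrt\tau Z,\qquad b>b'>0,\qquad\tau=(b^2-b'^2)/d.$$

Let $z$ be one coordinate of a uniform vector on $S^{d-1}$. Put $M(\kappa)=Ee^{\kappa z}$ and $H(\kappa)=M'(\kappa)/\kappa$. Both are even power series with positive coefficients.

The length $Q$ of $b\omega_1+b'\omega_2$ can be written as $Q^2=b^2+b'^2-2bb'z$. Hence the density of $b\omega_1+b'\omega_2$ at radius $r\in(b-b',b+b')$ is
$$g(r)\propto r^{-1}\big[(1-(b-b')^2r^{-2})((b+b')^2-r^2)\big]^{(d-3)/2},$$
and it vanishes elsewhere. As $\log g$ is concave in $\log r$, the signed measure $\nu=-dg$ is non-positive on some $[0,r_0]$ and non-negative on $(r_0,\infty)$.

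Write $g$ as the $\nu$-integral of indicators of centred balls, and let $f(\rho)$ be its convolution with the gaussian density, at radius $\rho$. By the divergence theorem on each ball, $-f'(\rho)$ is a positive multiple of the left side of
$$\int r^de^{-r^2/(2\tau)}H(r\rho/\tau)\,d\nu(r)\ \ge\ H(r_0\rho/\tau)\int r^de^{-r^2/(2\tau)}\,d\nu(r).$$
The inequality holds because $H$ increases on $[0,\infty)$. After integration by parts, the last integral is a positive multiple of $E[(d\tau-Q^2)e^{-Q^2/(2\tau)}]$, and hence of
$$E[(z-\beta)e^{\kappa z}],\qquad\beta=b'/b,\qquad\kappa=bb'/\tau=d\beta/(1-\beta^2).$$

It remains to show that $A(\kappa)\ge\beta$, where $A=M'/M$. This is a Bessel ratio bound of Amos (1974), and we recall a proof. The ratio of the coefficients of $\kappa^{2j}$ in $H$ and $M$ is $1/(d+2j)$, which decreases in $j$. So $A(\kappa)/\kappa$ decreases, that is, $A'\le A/\kappa$. The equation $M''+(d-1)M'/\kappa=M$ gives $A'=1-A^2-(d-1)A/\kappa$. Therefore
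$$\frac A{1-A^2}\ge\frac\kappa d=\frac\beta{1-\beta^2},$$
and $A\ge\beta$. $\square$

**Lemma A.4** *Let $\epsilon_j$ be symmetric signs and $Z$ be $N(0,1)$. If $0\le b_j\le1$, $\sum b_j^2\le N$, $N\ge1$ and $s^2\ge100+4\log N$, then $\sum b_j\epsilon_j+sZ$ has a log-concave density.*

**Proof.** Because of the gaussian term, every real $x$ is the mean of some tilt. Under it, let $m_j=E\epsilon_j$. The total variance is $\sigma^2=s^2+\sum b_j^2(1-m_j^2)\le 2s^2N$.

For $0\le\zeta\le1$ and $y=b_j\zeta$, the $j$th centred factor of $\chi(\zeta)$ is $e^{-im_jy}(\cos y+im_j\sin y)$. Its squared modulus is $1-(1-m_j^2)\sin^2y$. So its modulus lies between $(\cos y)^{1-m_j^2}$ and $\exp(-\frac12(1-m_j^2)\sin^2y)$. Its argument is $\arctan(m_j\tan y)-m_jy$, whose derivative in $y$ is at most $(1-m_j^2)\tan^2y$ in absolute value.

On $[0,1]$ we have $-\log\cos y\le5y^2/8$, $\sin^2y\ge2y^2/3$ and $\tan y-y\le0.56y^3$. Since $\sigma\ge10$, it follows that for $w=\sigma\zeta\in[0,\sigma]$,
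$$e^{-5w^2/8}\le|\chi(\zeta)|\le e^{-w^2/3},\qquad|\arg\chi(\zeta)|\le0.056w^3.$$
Thus $\cos\arg\chi\ge0.9$ for $w\le2$, and $\cos\arg\chi\ge0$ for $w\le3$. Consequently
$$\sigma^3\int_0^\infty\zeta^2\,\mathrm{Re}\,\chi\,d\zeta\ge0.9\int_0^2w^2e^{-5w^2/8}dw-\int_3^\infty w^2e^{-w^2/3}dw-\sigma^3\int_1^\infty\zeta^2e^{-s^2\zeta^2/2}d\zeta.$$
The first term exceeds $0.66$ and the second is below $0.26$. The third is at most $6sN^{3/2}e^{-s^2/2}\le6se^{-s^2/8}<0.01$. So (A.3) is positive at every $x$. $\square$

**Proof of Theorem 3.1.** Rescale so that $a_*=1$. Let the $U_i$ be monotone about $\theta$, fix $m$, and put $W=\sum_{i\ne m}a(i)U_i+sZ$. We claim that
$$P(\|a(m)u+W\|>t)\ \text{ is non-decreasing in }u\cdot\theta.\tag{A.7}$$
By linearity we may assume that the $U_i$ are cap variables.

For $p\ge4$, consider $W_j$ as in Lemma A.1. Condition on the $\theta$-components of its non-gaussian summands, and on the lengths of their components in $\theta^\perp$. The directions of the latter are independent and uniform. Lemma A.3 with $d=p-1$ shows that the conditional density of $W_j$ decreases along $v$ within every radius. So does the unconditional density, and Lemma A.1 gives (A.7).

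For $p=2,3$, condition instead on the components of these summands orthogonal to $v$, and on the absolute values of their $v$-components. The remaining signs are independent and symmetric. Lemma A.4 then verifies the hypothesis of Lemma A.1.

For $p=1$, take $\theta=1$. By Lemma A.4, $W$ is a constant $D\ge0$ plus a symmetric unimodal variable. Now (A.7) follows from $|D-a(m)|\le D+a(m)$.

By (A.7), the probability $P(\|\sum a(i)U_i+sZ\|>t)$ does not decrease when one monotone distribution is replaced with another under which $U_m\cdot\theta$ is stochastically larger. The uniform distribution is the smallest monotone distribution in this order. Together with (2.3), this proves (a).

For (b), the power depends on $\mu$ only through $\|\mu\|$, so we keep $\theta$ fixed. With equal scores, apply the preceding paragraph to the unconditional distributions of $X_i/\|X_i\|$. They are monotone, and $(\mu+e_i)\cdot\theta/\|\mu+e_i\|$ is non-decreasing in $\|\mu\|$ for fixed $e_i$.

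With i.i.d. gaussian errors we may assume unit variance. Given the norms, the direction that receives the score $a(i)$ has density proportional to $\exp(\kappa_iu\cdot\theta)$, where $\kappa_i$ is $\|\mu\|$ times the $i$th smallest norm. This family has a monotone likelihood ratio, so the conditional power is non-decreasing in each $\kappa_i$. The norms increase stochastically with $\|\mu\|$. Under the quantile coupling all the $\kappa_i$ therefore increase together. $\square$

**Proof of Proposition 4.1.** Take $\mu=\theta$. Let each error be uniform on the centred ball of radius $\eta$ with probability $\varepsilon$, and uniform on the centred ball of radius $1/\eta$ otherwise. As $\eta\to0$, $T_n$ converges in distribution to
$$\sum_{i\le K}a(i)\,\theta+\sum_{i>K}a(i)\xi_i,$$
where $K$ is binomial $(n,\varepsilon)$ and independent of the $\xi_i$. Given $K=0$ or $K=1$, the rejection probability equals the size $\alpha$, by rotation invariance. Let $\pi_2$ be the rejection probability given $K=2$. In all four cases the limiting test statistic has no atom at $t$. Hence the power tends to
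$$\alpha+\binom n2(\pi_2-\alpha)\varepsilon^2+O(\varepsilon^3),$$
and it suffices to show that $\pi_2<\alpha$.

(a) Let $S=\xi_3+\dots+\xi_n$. The first two terms affect the decision only when $|S|=m$. On that event the rejection probability is $3/4$ under $H_0$, and $1/2$ given $K=2$.

(b) As $t\to0$, $1-\pi_2=P(3\|\theta+\xi_3\|\le t)$ is of exact order $t^{p-1}$. Under $H_0$, acceptance requires $\|\xi_1+2\xi_2\|\ge3-t$, an event whose probability tends to zero. Given $\xi_1$ and $\xi_2$, acceptance has probability $O(t^{p-1})$, uniformly. So $1-\alpha=o(t^{p-1})$.

(c), (d) Let $S$ be $\xi_3+\xi_4$ in (c) and $\xi_3+sZ$ in (d). Write its density as $g(\|x\|)$, and put $\Psi(x)=P(\|x+S\|>t)$. If $g$ is smooth near $t$, then $\Psi$ is radial and smooth near 0, and its Laplacian there is $\Delta\Psi(0)=-|S^{p-1}|\,t^{p-1}g'(t)$. Thus, locally uniformly in $t$,
$$\pi_2-\alpha=\Psi(2b\theta)-E\Psi(b\xi_1+b\xi_2)=b^2\Delta\Psi(0)/p+O(b^4).$$
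This is negative for small $b$ whenever $g'(t)>0$.

In (c), $g(r)\propto1/(r\sqrt{4-r^2})$ has a positive derivative on $(\sqrt2,2)$. As $b\to0$, the critical value for a size $\alpha<1/2$ converges to a point of that interval. In (d),
$$g(r)/g(0)=1+r^2\big(1/(ps^4)-1/s^2\big)/2+O(r^4),$$
so $g'(t)>0$ for small $t$ when $s^2<1/p$. $\square$
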